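# Tight Sample Complexity Bounds for Policy-Aware Simulator Learning under Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy-aware simulator learning seeks a model that predicts the value of every policy, whether or not it predicts transitions. The guarantees of Dann, Mansour and Mohri for this objective are nevertheless stated in terms of one-step prediction error. We determine the cost of replacing that error by the best worst-case value gap in the model class.

Suppose the environment has $S$ states and coverage constant $\kappa$, and some simulator in a finite class $\mathcal M$ has value gap at most $\eta$ on all policies. For learners that collect episodes adaptively, we prove: (1) a lower bound of $\widetilde\Omega(\eta S)$ episodes for constant accuracy, even when the horizon, $\kappa$ and $\log|\mathcal M|$ are polylogarithmic; (2) an upper bound with the same dependence on $\eta S$, which is independent of $S$ when $\eta=0$; and (3) as a consequence, that the best approximation factor attainable from $N$ episodes is $1+S/N$, up to logarithms and polynomial factors in the coverage and accuracy parameters.

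## 1 Introduction

In model-based reinforcement learning, an agent fits a simulator to real experience and then optimizes its policy inside it. The optimizer seeks out whatever the simulator overvalues, so average predictive accuracy is a poor measure of simulator quality. Dann, Mansour and Mohri (2026) propose to choose the simulator by solving

$$\mathrm{OPT}=\min_{M\in\mathcal M}\mathrm{gap}(M),\qquad \mathrm{gap}(M)=\max_{\pi}|V_\pi(P)-V_\pi(M)|,\tag{1}$$

where $P$ is the real environment.

This objective matters most under misspecification. As their Section 5.6 observes, a class can contain a simulator with zero gap even though all its members predict poorly. Their learning guarantees, however, do not compete with OPT. Each bounds the gap through a one-step divergence (KL, total variation or Wasserstein), which can be large when $\mathrm{OPT}=0$.

The natural improvement would be an oracle inequality $\mathrm{gap}(\widehat M)\le C\cdot\mathrm{OPT}+\epsilon$, obtained by active sampling from a number of episodes polynomial in $\kappa$, $1/\epsilon$ and $\log|\mathcal M|$. We show how far this is possible. The deciding quantity is the product of the misspecification level and the number of states.

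- **A Linear Lower Bound.** Under the promise $\mathrm{OPT}\le\eta$, a gap below $0.3$ requires $\Omega(\eta S/\log^{18}(\eta S))$ episodes (Theorem 3). No positive $\eta$ is small enough to remove the dependence on $S$.
- **A Matching Algorithm.** A gap of $3\,\mathrm{OPT}+\epsilon$ is attainable from $\mathrm{poly}(\kappa/\epsilon)(1+\eta S)$ episodes, up to a logarithmic factor (Theorem 4). No simulator needs to have accurate transitions or accurate value functions.
- **The Optimal Oracle Inequality.** The approximation factor and the number of episodes trade off as $C\cdot N\approx S$ (Corollary 5).

**Related Work.** The closest lower bounds are rich-observation combination locks for agnostic policy learning (Sekhari et al., 2021; Krishnamurthy et al., 2025). Our instances must in addition admit a small class that is accurate for *all* policies, and must stay hard after states begin to repeat. The closest upper bound assumes realizable density ratios and a realizable optimal value function (Amortila et al., 2024a). Neither assumption follows from $\mathrm{OPT}=0$. Appendix A gives further discussion and credits the techniques we use.

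**Paper Organization.** Section 2 fixes the setting. Section 3 identifies what a small gap implies about a simulator. Sections 4 and 5 give the lower and upper bounds, and Section 6 derives the oracle inequality. The longer proofs are in Appendices B and C.

## 2 Setup and Notation

We consider episodic MDPs with $S$ states, split into layers $\mathcal S_1,\dots,\mathcal S_H$, a fixed initial state, and $A\ge2$ actions. Rewards are known and nonnegative, and they sum to at most 1 along every sequence of one state-action pair per layer. The environment $P$ and the simulators in the finite class $\mathcal M$ differ only in their transition kernels.

The maximum in (1) ranges over all randomized Markov policies. For an MDP $M$, we write $V_\pi(M)$ for the value at the initial state, $Q^M_\pi$ for the action values, and $d^M_\pi(s)$, $d^M_\pi(s,a)$ for the visitation probabilities. The uniform policy is $u$.

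The environment is **$\kappa$-coverable** if some distribution $d_{\rm data}$ satisfies $d^P_\pi(s,a)\le\kappa\,d_{\rm data}(s,a)$ for all $\pi,s,a$. Equivalently,

$$\sum_{s,a}\max_\pi d^P_\pi(s,a)\le\kappa.\tag{2}$$

In particular $\kappa\ge AH$. The learner knows $\mathcal M$, $\kappa$ and a bound $\eta\ge\mathrm{OPT}$, but not $d_{\rm data}$. It runs episodes from the initial state, choosing actions by any adaptive rule.

A **mixture** is a formal combination $Y=\sum_i\lambda_i\pi_i$ of policies whose coefficients sum to 1 and may be negative. We set $|Y|=\sum_i|\lambda_i|$ and define $d_Y^M$ and $V_Y(M)$ by linearity.

## 3 What Does a Small Value Gap Imply? Influence and Density Ratios

**Example.** In $P$, the agent reaches a state $s$ with probability $1/2$, and one action there wins with certainty. In $M$, the agent always reaches $s$, and that action wins with probability $1/2$. There is no other reward. Then $\mathrm{gap}(M)=0$, although the transitions, occupancies and action values all differ.

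What the two MDPs share is the product of occupancy and advantage. For a triple of policies $z=(\sigma,\alpha,\alpha')$ and a function $b$ on states, define

$$G^M_z(s)=\sum_a\big(\alpha(a|s)-\alpha'(a|s)\big)Q^M_\sigma(s,a),\qquad \|b\|_M=\max_z\sum_s|b(s)G^M_z(s)|.$$

We have $|G_z^M|\le1$. The seminorm $\|\cdot\|_M$ is monotone in $|b|$ and ignores states where the action never matters.

**Lemma 1 (Influence Matching).** *For every mixture $Y$ and triple $z$,*
$$\sum_s\big|d^P_YG^P_z-d^M_YG^M_z\big|(s)\le2H|Y|\,\mathrm{gap}(M).$$

*Proof.* It suffices to treat one policy $\pi$ and one layer $h$. Swap $\alpha$ and $\alpha'$ at the states where the difference is negative. Let $\sigma_1$ follow $\pi$ before layer $h$, $\alpha$ on layer $h$, and $\sigma$ afterwards. Define $\sigma_2$ likewise with $\alpha'$. In either MDP, $\sum_{s\in\mathcal S_h}d_\pi G_z=V_{\sigma_1}-V_{\sigma_2}$. Hence the layer contributes at most $2\,\mathrm{gap}(M)$. ∎

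If $\mathrm{gap}(M)=0$, we may divide the resulting identities for two policies, and the advantage cancels. Such a simulator therefore has the correct *density ratios* at every reachable state where the action matters. The next lemma shows that errors at other states do not spread.

**Lemma 2 (Error Propagation).** *Suppose a policy $\pi$, a mixture $Y$ and a function $b$ satisfy*
$$d^M_Y(s,a)=\big(d^M_Y(s)-b(s)\big)\pi(a|s)+b(s)/A\quad\text{for all }s,a.$$
*Then $|V_\pi(M)-V_Y(M)|\le\|b\|_M$ and $\|d^M_\pi-d^M_Y\|_M\le2H\|b\|_M$.*

When the gap is $\eta>0$, Lemma 1 permits an error of order $1/S$ on each of about $\eta S$ states. These states may receive most of the real data. The lower bound exploits them, and the algorithm pays to protect itself against them.

## 4 Lower Bound using Moment-Matched Decoys

**Theorem 3 (Linear Lower Bound).** *There is an absolute constant $C_0$ such that the following holds for every integer $\ell\ge6$, every $\eta\in(0,1]$ and every $S\ge C_0\ell^{17}2^\ell/\eta$. There exist a class of $2^\ell$ simulators and a family of environments, with $S$ states, two actions and horizon $\ell^2+\ell+1$, such that:*

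- *(A) Every environment in the family is $C_0\ell^9$-coverable and has $\mathrm{OPT}\le\eta$.*
- *(B) For every learner using at most $2^\ell/(8\ell)$ episodes, there is an environment in the family on which $\mathrm{gap}(\widehat M)\ge0.3$ with probability at least $3/4$. The output $\widehat M$ need not belong to the class.*

*For $\eta S$ above an absolute constant, the largest admissible $\ell$ gives a lower bound of $\Omega(\eta S/\log^{18}(\eta S))$ episodes.*

The theorem transfers to the discounted setting of Dann et al. Append an absorbing state with zero reward and take $\gamma=1-1/H$. All values are multiplied by $\gamma^{H-1}\ge1/e$, so the gap remains at least $0.1$, and $\kappa$ grows by at most $2H$.

**Idea of the construction.** Start from a combination lock in which a wrong action leads to a hidden, sparse set of decoy states. A simulator that treats decoys as ordinary states has a small gap. This alone gives only a square-root bound, because decoys repeat more often than ordinary states and so reveal each wrong action.

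We therefore embed the lock in many small random automata. Along the correct path, we replace two kinds of random parameters by others with the same first $\ell$ moments. One replacement prevents wrong action sequences from rejoining the path. The other spreads the path over many states. Any $\ell$ visits to an automaton then have a law that is *exactly* independent of the password, unless the password itself is played.

## 5 Active Data Selection using Ratio Tests

The algorithm tests each simulator's density ratios on the states that this simulator considers important. Its parameters are

$$\epsilon_1=\frac{\epsilon}{50AH^2},\quad T=\Big\lceil\frac{10\kappa}{\epsilon_1}\Big\rceil,\quad W=4TH,\quad B=3AH^2W,$$
$$m=\Big\lceil\frac{8HB}{\epsilon_1}\Big\rceil,\quad \tau=\frac{\epsilon_1}{120Hm},\quad \beta=\frac{\tau}{9HB},\quad \eta_0=\frac{\beta^4}{128H^3B}.$$

Each of these, and its inverse, is at most polynomial in $\kappa/\epsilon$.

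### 5.1 Regions, tame policies and surrogates

**Data.** The algorithm keeps a list $\Psi$ of at most $T$ policies, including $u$. The mixture $\mu$ draws $\psi\in\Psi$ and $k\in[H]$ uniformly, follows $\psi$ before layer $k$, and follows $u$ from layer $k$ on. Write $\mu^M=d^M_\mu$. Let $\widehat\mu$ be the empirical state occupancy of $N_0$ episodes of $\mu$, and define the distribution
$$q(s)=\frac1{2S}+\frac{\widehat\mu(s)}{2H}.$$

**Regions.** For each simulator $M$, build a set $R_M$ greedily, starting from the empty set. While $\|\mu^M\mathbf 1_{R_M^c}\|_M>\beta$, take a maximizing triple $z$ and add all states with $\mu^M|G^M_z|\ge\beta q/2$. The new states carry more than $\beta/2$ of the measure $\mu^M|G^M_z|$, so the process ends. At the end, $\mu^M>0$ on $R_M$ and

$$\|\mu^M\mathbf 1_{R_M^c}\|_M\le\beta.\tag{3}$$

**Tame policies.** The *ratio* of a policy $\pi$ in $M$ is $y=d^M_\pi/\mu^M$, defined on $R_M$. Its *frontier* is $F=\{s\in R_M:y(s)>W\}$. The policy is **$M$-tame** if it is uniform on $R_M^c\cup F$.

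A simulator $M$ is **settled** if $\|d^M_\pi\mathbf 1_F\|_M\le\epsilon_1$ for every $M$-tame $\pi$. Informally, it predicts that nothing important remains to be explored. For each unsettled $M$, fix a *witness*: an $M$-tame policy $\pi_M$ and a triple $z_M$ with

$$\sum_{s\in F}n_M(s)y(s)>\epsilon_1,\qquad\text{where } n_M=\mu^M|G^M_{z_M}|\mathbf 1_{R_M}.\tag{4}$$

**Surrogates.** For an $M$-tame $\pi$, let $w=y$ on $R_M\setminus F$ and $w=0$ elsewhere. Let $\alpha$ be the policy $(w/W)\pi+(1-w/W)u$. Write $\mu\circ_h\alpha$ for following $\mu$ before layer $h$, $\alpha$ on layer $h$, and $u$ afterwards. The **surrogate** of $(M,\pi)$ is the mixture

$$Y=u+W\sum_{h=1}^H\big(\mu\circ_h\alpha-\mu\circ_hu\big).$$

Inside $M$ it has the same occupancy as $\pi$. In reality it can be evaluated from episodes of $\mu$, using importance weights bounded by $B$ (Lemma 8).

### 5.2 The algorithm and its guarantee

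Given a surrogate $Y$, a function $\varphi$ from states to $[-1,1]$, and a witness policy $\pi$, we assign a simulator $M$ four scores:

$$|V_Y(M)-V_Y(P)|,\tag{T1}$$
$$\Big|\sum_{R_M}\varphi\,\big(d^P_Y-\mu^Pd^M_Y/\mu^M\big)\Big|,\tag{T2}$$
$$B\|\mu^M\varphi\|_M-B\sum_s|\varphi|\,\mu^P,\tag{T3}$$
$$\sum_{R_M}|\varphi|\,\big(\mu^P\min\{B,d^M_\pi/\mu^M\}-d^P_\pi\big).\tag{T4}$$

Here $Y$ and $\pi$ may come from other simulators. The surrogates and functions range over finite lists, specified in Appendix C.1, that depend only on $\mathcal M$, $\Psi$ and $q$. A simulator *passes* a test if all its estimated scores of that type are at most $2\tau/3$.

**Algorithm 1: Ratio-Tested Simulator Selection**

Set $\Psi=\{u\}$ and repeat the following for at most $T$ epochs.

1. Run $\mu$ for $N_0$ episodes. Compute $q$, the regions and the witnesses.
2. Run $\mu$ for $N_1$ fresh episodes. Let $\mathcal V$ be the set of simulators that pass (T1)–(T3).
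3. For $j=1,\dots,m$:
   - If all members of $\mathcal V$ are settled, return any of them.
   - Otherwise pick an unsettled $M_j\in\mathcal V$ and run $\pi_{M_j}$ for $N_1$ episodes. Remove from $\mathcal V$ every simulator that fails (T4) for $\pi_{M_j}$.
4. Add $\pi_{M_j}$ to $\Psi$, where $j$ minimizes $\sum_s\big(n_{M_j}-\max_{l>j}n_{M_l}\big)_+$.

An empty maximum is zero, and ties are broken by fixed rules. If $\mathcal V$ becomes empty or the epochs run out, the output is an arbitrary simulator. The batch sizes are set in Appendix C.

**Theorem 4 (Matching Upper Bound).** *There is an absolute constant $c$ such that the following holds. Let $P$ be $\kappa$-coverable, let $\mathrm{OPT}\le\eta$, and let $\epsilon,\delta\in(0,1)$.*

- *(A) Small misspecification. If $\eta\le\eta_0$, Algorithm 1 achieves $\mathrm{gap}(\widehat M)\le\epsilon$ with probability at least $1-\delta$, and its number of episodes is at most*
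$$(\kappa/\epsilon)^c\big(\log|\mathcal M|+(1+\eta S)\log(2/\delta)\big).$$
- *(B) Arbitrary misspecification. For every $\eta$, some learner returns $\widehat M\in\mathcal M$ with $\mathrm{gap}(\widehat M)\le3\,\mathrm{OPT}+\epsilon$ with probability at least $1-\delta$, and its number of episodes is at most*
$$(\kappa/\epsilon)^c(1+\eta S)\log\frac{(2+\eta S)|\mathcal M|}{\delta}.$$

In Algorithm 1, the term $\eta S$ is spent entirely in step 1. The main difficulty is exploration. A wrong simulator can pass (T1)–(T3) while its witness explores nothing, and rejecting such simulators one at a time could take $|\mathcal M|$ rounds. We show that the measures $n_{M_j}$ of any $m$ survivors must overlap. On the overlap, later survivors make the same prediction as an earlier one, and they have been tested on its witness. This certifies that one of the $m$ witnesses reaches poorly covered states.

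## 6 Consequences for Strategic Oracle Inequalities

**Corollary 5 (Optimal Approximation Factor).** *There is an absolute constant $c$ such that:*

- *(A) For each $x\in[1,S]$, some learner uses at most $(\kappa/\epsilon)^cx\log(2x|\mathcal M|/\delta)$ episodes and, without a bound on OPT, achieves with probability at least $1-\delta$*
$$\mathrm{gap}(\widehat M)\le\max\{3,S/x\}\cdot\mathrm{OPT}+\epsilon.$$
- *(B) Let $N\ge2$ and $S\ge cN\log^{18}N$. Suppose an $N$-episode learner achieves $\mathrm{gap}(\widehat M)\le C\cdot\mathrm{OPT}+0.1$ with probability at least $1/2$ on all $S$-state instances with $\kappa\le c\log^9N$ and $|\mathcal M|\le cN\log N$. Then $C=\Omega\big(S/(N\log^{18}N)\big)$.*

Thus a learner whose budget is polynomial in $\kappa$, $1/\epsilon$ and $\log|\mathcal M|$ can compete with OPT within a factor of order $S$, and within no factor of smaller order.

**Remarks and limitations.** The bounds match in their dependence on $\eta S$. The exponents of $\kappa/\epsilon$ and of the logarithms are large and not optimized. Theorem 4 concerns layered MDPs and makes no claim of computational efficiency. Theorem 3 covers every learner that collects data by rollouts, including the policy-based implementation of Dann et al. It does not cover learners that can reset to chosen states or that are given a covering distribution.

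## 7 Conclusion

A simulator that is exactly right about every policy's value can be found, to any accuracy, from a number of episodes independent of the size of the state space. An error of $\eta$ in those values adds a cost of order $\eta S$ episodes, and no choice of loss, critic or episodic exploration rule avoids it. Guarantees for episodic learners that are both robust and independent of $S$ must therefore measure misspecification by something stronger than (1).

## Appendix A: Extended Discussion of Related Work

**Value-aware models.** Proper value equivalence (Grimm et al., 2021) requires correct values from every state. Objective (1) requires them only from the initial state, which is strictly weaker by the example in Section 3. The witness-rank guarantees of Sun et al. (2019) assume that the class contains the true model. Bhamidipaty et al. (2026) and Ariq and Ahmad (2026) study how a given imperfect model ranks policies.

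**Coverability and density ratios.** Condition (2) and its use as an exploration potential are due to Xie et al. (2023). Huang et al. (2023) and Amortila et al. (2024a,b) explore using occupancies or density ratios that are assumed to be representable. Here the ratios are only approximately correct, and only on a region that depends on the unknown best simulator. Tame policies adapt the clipped occupancies of Huang et al. and the truncated policies of Mhammedi et al. (2023). Krishnamurthy et al. (2025) learn an emulator for a policy class in Block MDPs, using resets.

**Lower bounds.** Hiding a lock behind random labels follows Sekhari et al. (2021) and Krishnamurthy et al. (2025). Hidden subsets of states also appear in Foster et al. (2022). Passing the birthday bound by moment matching comes from support-size estimation (Valiant and Valiant, 2011; Wu and Yang, 2019). We apply it to the transition structure of a controlled process as well as to its emissions. Du et al. (2020) and Amortila et al. (2023) study the amplification of misspecification for linear value functions.

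## Appendix B: Analysis of the Lower Bound

Set
$$m_0=16\ell^3,\quad D=m_0^2,\quad n=\ell D,\quad D'=\ell(n+1)D,$$
$$L=\lceil\ell D'/\eta\rceil,\quad L'=L+D',\quad K=2^\ell,$$
and let $\mathcal T=\{1/k:k\in\mathbb N,\ m_0\le k\le D\}$.

### B.1 Auxiliary lemmas

The first lemma uses the grid argument of Ehlich and Zeller (1964).

**Lemma 6 (Extrapolation).** *For each $t_0\in I=[0,1/m_0]$ there is a signed measure $\nu$ on $\mathcal T$ with $\|\nu\|_1\le(1-\frac1{8\ell})^{-1}$ and $\sum_t\nu(t)f(t)=f(t_0)$ for every polynomial $f$ of degree at most $\ell$.*

*Proof.* Markov's inequality for polynomials gives $\sup_I|f'|\le2\ell^2m_0\sup_I|f|$. Every point of $I$ is within $m_0^{-2}$ of $\mathcal T$. Hence
$$\sup_I|f|\le\max_{\mathcal T}|f|+\tfrac1{8\ell}\sup_I|f|.$$
So $f|_{\mathcal T}\mapsto f(t_0)$ is a well-defined functional of norm at most $(1-\frac1{8\ell})^{-1}$ for the sup norm. Extend it to all functions on $\mathcal T$ by the Hahn–Banach theorem. ∎

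Let $\nu_0$ and $\nu_1$ be these measures for $t_0=0$ and $t_0=1/L$. Let $\rho_i=|\nu_i|/\|\nu_i\|_1$.

**Reference tracks.** A *track* is an automaton with a root at depth 1 and nodes $1,\dots,n+1$ at each depth $2,\dots,\ell$. A *reference track* is drawn in three steps.

1. For each depth $h\ge2$ and node $v\le n$, independently draw $t_{h,v}\in\mathcal T$ from the law proportional to $\rho_0(t)/t$. Set $t_{h,n+1}=1$.
2. Each node-action pair at depth $h-1$ independently chooses a permanent successor. It scans $v=1,2,\dots$ and stops at $v$ with probability $t_{h,v}$.
3. Each node independently draws $g_{h,v}\sim\rho_1$ and receives $1/g_{h,v}$ *clones*.

A *visit* follows an action sequence from the root and draws an independent uniform clone of each node it passes. The *collision pattern* of several visits records, at each depth, which of them drew the same clone.

**Planted tracks.** Fix $\theta\in\{0,1\}^\ell$. Let $v_1$ be the root, and let $v_{h+1}$ be the successor of $(v_h,\theta_h)$. Given the stopping probabilities, the likelihood of this path is
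$$\prod_{h\ge2}t_{h,v_h}\prod_{v<v_h}(1-t_{h,v}),$$
which factorizes. So, conditionally on a path that avoids node $n+1$, all parameters remain independent, and
$$x=\big((t_{h,v_h})_{h=2}^\ell,\ (g_{h,v_h})_{h=1}^\ell\big)\quad\text{has law}\quad\rho=\rho_0^{\otimes(\ell-1)}\otimes\rho_1^{\otimes\ell}.$$
The successors of all other pairs still follow the scanning rule. We may therefore generate a reference track by drawing the path, then the parameters, then the other successors.

Let $\nu=\nu_0^{\otimes(\ell-1)}\otimes\nu_1^{\otimes\ell}$ and $p=1/\|\nu\|_1$. Let $x^*$ have all its $t$-coordinates equal to $0$ and all its $g$-coordinates equal to $1/L$. A *planted track* is generated in the order just described, except that when the path avoids node $n+1$, the vector $x$ is drawn from
$$\rho'=p\,\delta_{x^*}+(\rho-p\nu).$$
This is a probability law, because $\rho=p|\nu|$ and $\nu$ has total mass 1. The track is **live** if $x=x^*$.

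In a live track, $v_h$ has $L$ clones and is reached only by the actions $\theta_1,\dots,\theta_{h-1}$. Every other node of any track has at most $D$ clones.

**Lemma 7 (Invisible Planting).** *A planted track is live with probability at least $3/4$. For any collection of at most $\ell$ visits with prescribed actions, the collision pattern has the same law in a planted track as in a reference track.*

*Proof.* Bernoulli's inequality gives $p\ge1-\frac{2\ell-1}{8\ell}=\frac34+\frac1{8\ell}$. The path meets node $n+1$ with probability at most $\ell(1-1/D)^n\le\ell e^{-\ell}\le\frac1{8\ell}$. This proves the first claim.

For the second, condition on a path avoiding $n+1$ and on all parameters other than $x$. The probability of a pattern is a sum, over assignments of visits to nodes, of products of two kinds of factors.

- At each depth, at most $\ell$ node-action pairs off the path are used. Each contributes a factor that is affine in $t_{h,v_h}$.
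- If $j\le\ell$ visits pass a node with $1/g$ clones, they form a given partition with $k$ blocks with probability $g^{j-k}\prod_{i=1}^{k-1}(1-ig)$.

The probability is thus a polynomial $f(x)$ of degree at most $\ell$ in each coordinate. Lemma 6 gives $\int f\,d\nu=f(x^*)$, and so $\int f\,d\rho'=\int f\,d\rho$. ∎

**Contexts.** A *context* consists of $\ell$ tracks. Draw planted tracks one after another until one is live, and draw any remaining ones as reference tracks. A context has exactly one live track, except with probability at most $4^{-\ell}$.

For at most $\ell$ prescribed visits, the patterns of these tracks are distributed as those of independent reference tracks. This follows by induction on the number of tracks. The first pattern has the reference law by Lemma 7. Conditionally on the first track, live or not, the later patterns have the product reference law.

### B.2 Proof of Theorem 3

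**Environments.** Draw $\theta$ uniformly. An episode consists of $\ell$ stages followed by a final layer. Each stage has a layer containing a *hub* state, followed by $\ell$ layers for the depths. The final layer contains one more hub. Every layer but the first contains a *win* state, which leads to the next win state. The last win state pays 1, and there is no other reward.

Each stage has $K$ independent contexts, and all stages use the same $\theta$. Each context has $L'$ states at each depth. It has at most $L+D'=L'$ clones at that depth, and we assign them to these states by an independent, uniformly random injection. Unassigned states are unreachable and have arbitrary transitions.

From a hub, either action selects a context and one of its tracks uniformly, and begins a visit. At depth $\ell$, action $\theta_\ell$ at node $v_\ell$ of a live track leads to a win state. Everything else leads to the next hub. A reachable state determines its node, so this is an MDP.

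Call the environment *valid* if every context has a live track. This fails with probability at most $\ell K4^{-\ell}=\ell2^{-\ell}$. The family in the theorem is the set of valid environments.

**Simulators.** Add a *wait* state to each depth layer. Wait states form a chain to the next hub. The simulator $M_\theta$ behaves as follows.

- From a hub, with probability $1/\ell$ it moves to a uniform depth-1 state of a uniform context. Otherwise it waits.
- At a context state of depth $h$, action $\theta_h$ leads to a uniform state of the same context at the next depth, or to a win state if $h=\ell$.
- The other action leads to the wait chain, or to the next hub if $h=\ell$.

The number of states is at most $\ell^2KL'+2H=O(\ell^{17}2^\ell/\eta)$. We pad it to $S$ with unreachable states.

**Part (A).** Under any policy, a clone of a node with $k$ clones is visited with probability at most $1/(K\ell k)$. So $\sum_s\max_\pi d^P_\pi(s)\le n+3$ in each layer, and (2) holds with $\kappa=2H(n+3)=O(\ell^9)$.

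In a valid environment, a policy $\pi$ that enters a stage wins it with probability
$$\frac1{\ell K}\sum_{\text{contexts}}\ \prod_{h=1}^\ell\operatorname{avg}_s\pi(\theta_h|s),$$
where the average is over the $L$ clones of the live node $v_h$. The same formula holds in $M_\theta$, with the average over all $L'$ states. Each average changes by at most $D'/L'$. The product changes by at most $\ell D'/L'$, and the winning probability by at most $D'/L'$. Summing over the $\ell$ stages gives $\mathrm{gap}(M_\theta)\le\ell D'/L'\le\eta$.

**Part (B).** Consider the policy that plays a string $\theta'$ in every stage. In a valid environment, its value is $1-(1-1/\ell)^\ell>0.63$ if $\theta'=\theta$, and 0 otherwise. Let $\widehat\theta$ be the string with the largest value in the learner's output. Then $\mathrm{gap}(\widehat M)<0.3$ implies $\widehat\theta=\theta$.

Fix the learner's random seed, and let it use $N\le2^\ell/(8\ell)$ episodes. In the *null world*, all tracks are reference tracks and there are no wins. Call a transcript *$\theta$-quiet* if it contains no win, visits no context more than $\ell$ times, and plays $\theta$ in no stage of any episode.

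Given $\theta$, each $\theta$-quiet transcript has the same probability in our construction as in the null world. Indeed, if the transcript is consistent with the learner, its probability is that of observing its states in response to its fixed actions. These actions cannot produce a win. Condition on the selected contexts and tracks, which are independent of the environment. The collision patterns have the same joint law in both worlds, by the paragraph on contexts. Given the patterns, the random injections send the distinct clones of each context and depth to a uniformly random list of distinct states. This proves the claim.

In the null world, the transcript is independent of $\theta$. There,

- the string $\theta$ is played with probability at most $\ell N2^{-\ell}\le1/8$;
- $\widehat\theta=\theta$ with probability $2^{-\ell}$;
- some context is visited more than $\ell$ times with probability at most $\ell K(N/K)^{\ell+1}\le2^{-\ell}$.

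Hence, in our construction, the environment is valid and $\widehat\theta\ne\theta$ with probability at least
$$1-\tfrac18-(\ell+2)2^{-\ell}\ge\tfrac34.$$
Averaging over the seed, some valid environment makes the learner fail with probability at least $3/4$. ∎

## Appendix C: Analysis of Active Data Selection

### C.1 Auxiliary lemmas

*Proof of Lemma 2.* All quantities are computed in $M$. For any reward function $f$, the performance difference lemma (Kakade and Langford, 2002), extended linearly to mixtures, gives
$$V^f_\pi-V^f_Y=\sum_{s,a}d_Y(s,a)\big(V^f_\pi(s)-Q^f_\pi(s,a)\big)=\sum_sb(s)\sum_a\big(\pi(a|s)-\tfrac1A\big)Q^f_\pi(s,a).$$
The true reward yields the first claim.

For the second, fix $z=(\sigma,\alpha,\alpha')$ and a layer $h$. After swapping $\alpha$ and $\alpha'$ at suitable states,
$$\sum_{\mathcal S_h}|(d_\pi-d_Y)G_z|=V^f_\pi-V^f_Y\quad\text{for } f(s,a)=G_z(s)\mathbf 1_{\mathcal S_h}(s).$$
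Take $\sigma_1,\sigma_2$ as in Lemma 1. Before layer $h$, we have $Q^f_\pi=Q_{\sigma_1}-Q_{\sigma_2}$. From layer $h$ on, $Q^f_\pi$ does not depend on the action. The identity above therefore bounds the layer's contribution by $2\|b\|_M$. ∎

The remaining lemmas concern a single epoch. For a mixture $Y=\sum_i\lambda_i\pi_i$, define the function of trajectories $p_Y=\sum_i\lambda_i\prod_h\pi_i(a_h|s_h)$.

**Lemma 8 (Surrogates).** *Let $Y$ be the surrogate of an $M$-tame policy $\pi$. Then $|Y|\le B$ and $|p_Y|\le Bp_\mu$. In every MDP $M'$, we have $|d^{M'}_Y|\le B\mu^{M'}$ and*
$$d^{M'}_Y(s,a)=d^{M'}_Y(s)/A+\mu^{M'}(s)w(s)\big(\pi(a|s)-1/A\big).\tag{5}$$
*Moreover $d^M_Y=d^M_\pi$. In particular, $V_Y(M)=V_\pi(M)$ and $d^M_\pi\le B\mu^M$.*

*Proof.* Clearly $|Y|\le1+2HW\le B$ and $p_u\le Hp_\mu$. The component $(\psi,k)$ of $\mu\circ_h\alpha$ is dominated by $A$ times the component $(\psi,\min\{k,h\})$ of $\mu$. Thus $p_{\mu\circ_h\alpha}\le AHp_\mu$ for every $\alpha$, and $|p_Y|\le(H+2AH^2W)p_\mu\le Bp_\mu$. The bound on $d_Y^{M'}$ follows.

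For (5), let $s\in\mathcal S_h$. The differences in $Y$ with index above $h$ contribute nothing at layer $h$. The term $u$ and the differences with index below $h$ act uniformly there. The difference with index $h$ contributes the last term of (5).

Finally, suppose $d_Y^M(s)=d_\pi^M(s)$ on a layer. Then (5) and tameness give equality of the state-action occupancies on that layer, and hence of the state occupancies on the next. ∎

Let $M^*$ attain OPT, and assume $\mathrm{OPT}\le\eta\le\eta_0$. Set
$$\xi=\frac{32H^2B\eta}{\beta^3},\qquad\delta'=\frac{\delta}{T(m+2)},\qquad N_0=1+\Big\lceil\frac{16\xi SH(1+\ln(1/\delta'))}{\beta^2}\Big\rceil.$$

**Lemma 9 (The Best Simulator Passes).** *With probability at least $1-\delta'$ over step 1, every score (T1)–(T4) of $M^*$ is at most $\tau/3$.*

*Proof.* We have $\mathbb E\|\widehat\mu-\mu^P\|_2^2\le H/N_0$, and changing one episode moves $\widehat\mu$ by at most $\sqrt{2H}/N_0$. By McDiarmid's inequality, with probability at least $1-\delta'$,
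$$\|\widehat\mu-\mu^P\|_2^2\le2H(1+\ln(1/\delta'))/N_0.$$
Assume this holds. A set $E$ with $q(E)\le\xi$ has $|E|\le2\xi S$ and $\widehat\mu(E)\le2H\xi\le\beta/2$. By Cauchy–Schwarz,
$$q(E)\le\xi\quad\Longrightarrow\quad\mu^P(E)\le\beta.\tag{6}$$

A star marks quantities of $M^*$. By Lemma 1, each greedy step for $R_{M^*}$ adds states of $\mu^P$-mass at least $\beta/2-2H\eta\ge\beta/4$. The total mass is $H$, so at most $4H/\beta$ triples are used.

Fix any mixture $Y$ with $|Y|\le B$. For each of these triples $z$, put
$$e_z=|\mu^PG^P_z-\mu^*G^*_z|+|d^P_YG^P_z-d^*_YG^*_z|.$$
Lemma 1 gives $\sum_se_z\le4HB\eta$. Hence $E=\bigcup_z\{e_z>\beta^2q/2\}$ has $q(E)\le\xi$, and $\mu^P(E)\le\beta$ by (6).

Let $s\in R_{M^*}\setminus E$ have $\mu^P(s)>0$, and write $y^P=d^P_Y/\mu^P$ and $y^*=d^*_Y/\mu^*$. Some greedy triple has $\mu^*|G^*_z|\ge\beta q/2$ at $s$. Since $d_Y^P=y^P\mu^P$,
$$|y^*-y^P|\,\mu^*|G^*_z|\le\max\{1,|y^P|\}\,e_z.$$
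So $|y^*-y^P|\le B\beta$ at $s$ whenever $|y^P|\le B$. We now bound the four scores.

- Score (T1) is at most $B\eta$.
- Score (T3) is at most $2HB\eta$, by Lemma 1 and $|G_z^P|\le1$.
- In (T2), both ratios are bounded by $B$ in absolute value, and states with $\mu^P=0$ contribute nothing. The score is at most $HB\beta+2B\mu^P(E)$.
- In (T4), take $Y=\pi$. States with $\mu^P=0$ or $y^P>B$ contribute at most zero. The score is at most $HB\beta+B\mu^P(E)$.

Each bound is at most $3HB\beta=\tau/3$. ∎

**The test lists.** Write $\pi^U$ for the policy that is uniform on $U$ and follows $\pi$ elsewhere. To *tame* $\pi$ for $M$, build $U$ layer by layer, including $s$ exactly when $s\notin R_M$ or $d^M_{\pi^U}(s)>W\mu^M(s)$. This is well defined because occupancies depend only on earlier layers. The policy $\pi^U$ is $M$-tame, and $U$ is the union of $R_M^c$ and its frontier.

For each ordered pair $(M,M')$, fix a policy $\pi=\pi_{MM'}$ maximizing $|V_\pi(M)-V_\pi(M')|$. Let $U'$ be the set obtained by taming $\pi$ for $M'$. Then build $U$ layer by layer, including $s$ exactly when
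$$s\notin R_M\quad\text{or}\quad\max\big\{d^M_{\pi^U}(s),\,d^M_{\pi^{U\cup U'}}(s)\big\}>W\mu^M(s).$$
Both $\pi^U$ and $\pi^{U\cup U'}$ are $M$-tame, and $U$ is the union of $R_M^c$ and their two frontiers.

The **listed pairs** are all such $(M,\pi^U)$, $(M,\pi^{U\cup U'})$ and $(M',\pi^{U'})$, together with the witnesses $(M,\pi_M)$. The tests use their surrogates and the following functions $\varphi$:

- the two functions in the proof of Lemma 10, for each listed pair and each simulator;
- the at most $2m+1$ functions in the proof of Lemma 13, for each sequence of $m$ unsettled simulators.

None of these depends on the data of steps 2 and 3. The logarithm of the number of scores is $O(m\log(2|\mathcal M|))$. Call a simulator **consistent** if its true scores (T1)–(T3) on these lists are at most $\tau$.

**Lemma 10 (Transfer).** *Let $M,M'$ be consistent, and let $(M,\pi)$ be a listed pair with ratio $y$. Then*
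$$|V_\pi(M)-V_\pi(M')|\le7\tau,\qquad\big\|(d^{M'}_\pi-\mu^{M'}y)\mathbf 1_{R_M}\big\|_{M'}\le15H\tau.$$

*Proof.* Let $Y$ be the surrogate, $I=R_M\cap R_{M'}$, and $y'=d^{M'}_Y/\mu^{M'}$. Apply (T2) to both simulators with $\varphi=\operatorname{sign}(y-y')\mathbf 1_I$. This gives $\sum_I\mu^P|y-y'|\le2\tau$.

Next, (T3) for $M'$ with $\varphi=|y-y'|\mathbf 1_I/(2B)$ gives $\|\mu^{M'}(y-y')\mathbf 1_I\|_{M'}\le4\tau$. On $R_M\setminus R_{M'}$ we have $|d^{M'}_Y-\mu^{M'}y|\le2B\mu^{M'}$, which by (3) contributes at most $2B\beta\le\tau$. Thus
$$\big\|(d^{M'}_Y-\mu^{M'}y)\mathbf 1_{R_M}\big\|_{M'}\le5\tau.\tag{7}$$

By (5) and tameness, Lemma 2 applies in $M'$ with $b=(d^{M'}_Y-\mu^{M'}y)\mathbf 1_{R_M\setminus F}$. It gives
$$|V_\pi(M')-V_Y(M')|\le5\tau,\qquad\|d^{M'}_\pi-d^{M'}_Y\|_{M'}\le10H\tau.$$
The first claim now follows from (T1) and $V_\pi(M)=V_Y(M)$. The second follows from (7). ∎

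**Lemma 11 (Freezing).** *Let $M$ be settled, and let $U$ be the union of $R_M^c$ and the frontiers of at most two $M$-tame policies. Then every policy $\pi$ satisfies $|V_\pi(M)-V_{\pi^U}(M)|\le11AH^2\epsilon_1$.*

*Proof.* We work in $M$. Let $\pi'=\pi^U$, and let $\pi''=(\pi')^{U''}$ be its taming. By (3), Lemma 8 and settledness,
$$\|d_{\pi''}\mathbf 1_{U''}\|\le B\beta+\epsilon_1\le2\epsilon_1.$$
Lemma 2 with $Y=\pi''$ and $b=d_{\pi''}\mathbf 1_{U''}$ gives $\|d_{\pi'}-d_{\pi''}\|\le4H\epsilon_1$.

The frontier $F$ of any tame policy satisfies $\|\mu^M\mathbf 1_F\|\le\epsilon_1/W$. Using $d_{\pi''}\le B\mu^M$, we obtain
$$\|d_{\pi'}\mathbf 1_U\|\le4H\epsilon_1+B(\beta+2\epsilon_1/W)\le11AH^2\epsilon_1.$$
Now apply Lemma 2 to $\pi$ with $Y=\pi'$ and $b=d_{\pi'}\mathbf 1_U$. ∎

**Lemma 12 (Agreement).** *If $M,M'$ are consistent and settled, then*
$$\max_\pi|V_\pi(M)-V_\pi(M')|\le44AH^2\epsilon_1+21\tau.$$

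*Proof.* Take $\pi=\pi_{MM'}$ and its sets $U,U'$. Consider the sequence
$$V_\pi(M),\ V_{\pi^U}(M),\ V_{\pi^U}(M'),\ V_{\pi^{U\cup U'}}(M'),\ V_{\pi^{U\cup U'}}(M),\ V_{\pi^{U'}}(M),\ V_{\pi^{U'}}(M'),\ V_\pi(M').$$
Four consecutive pairs differ by freezing $U$ in $M$ or $U'$ in $M'$, and Lemma 11 bounds their differences. The other three compare the two simulators on a listed pair, and Lemma 10 applies. ∎

**Lemma 13 (Progress).** *Let $M_1,\dots,M_m$ be consistent and unsettled. Suppose that for all $j<l$, the scores (T4) of $M_l$ for $\pi_{M_j}$ are at most $\tau$. Then step 4 increases $\sum_s\max_{\psi\in\Psi}d^P_\psi(s)$ by at least $\epsilon_1/10$.*

*Proof.* Abbreviate $n_l=n_{M_l}$ and $R_l=R_{M_l}$. Partition the states into sets $I_l$ according to which $n_l$ is largest. Applying (T3) to $M_l$ with $\varphi=\mathbf 1_{I_l}$ and summing gives $\sum_s\max_ln_l\le H+m\tau/B\le2H$.

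The terms $(n_j-\max_{l>j}n_l)_+$ sum over $j$ to $\max_ln_l$. So the index $j$ selected in step 4 satisfies
$$\sum_s\big(n_j-\max_{l>j}n_l\big)_+\le2H/m.\tag{8}$$
Let $\pi=\pi_{M_j}$, with ratio $y\le B$ and frontier $F$.

For $l>j$, let $J_l$ be the set of $s\in F$ for which $l$ is the smallest index above $j$ with
$$s\in R_l\quad\text{and}\quad d^{M_l}_\pi(s)/\mu^{M_l}(s)\ge y(s)/2.$$
Let $J=\bigcup_lJ_l$. On $F\setminus J$, every $l>j$ satisfies
$$n_ly\le2\,|G^{M_l}_{z_{M_l}}|\,\big|d^{M_l}_\pi-\mu^{M_l}y\big|.$$
By Lemma 10, the right side sums to at most $30H\tau$ over $F\setminus J$. Together with (8), this gives
$$\sum_{F\setminus J}n_jy\le\frac{2HB}{m}+30Hm\tau\le\frac{\epsilon_1}2.$$
By (4), $\sum_Jn_jy>\epsilon_1/2$. Test (T3) for $M_j$ with $\varphi=y\mathbf 1_J/B$ now yields
$$Z:=\sum_J\mu^Py\ge\epsilon_1/2-\tau.$$

Apply (T4) to each $M_l$ with $\varphi=\mathbf 1_{J_l}$ and sum. This gives $d^P_\pi(J)\ge Z/2-m\tau$.

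On the other hand, $d^P_\psi(s)\le TH\mu^P(s)$ for each $\psi\in\Psi$, because the component $(\psi,H)$ of $\mu$ has the same state occupancy as $\psi$. Since $y>W$ on $J$,
$$\sum_J\max_\psi d^P_\psi\le THZ/W=Z/4.$$
The increase is therefore at least $Z/4-m\tau\ge\epsilon_1/8-2m\tau\ge\epsilon_1/10$. ∎

### C.2 Proof of Theorem 4

**Part (A).** Each score depends on $P$ through at most two expectations of known functions of one episode. For surrogates these functions use the importance weight $p_Y/p_\mu$. By Lemma 8, all of them are bounded by $2HB$. Hoeffding's inequality and a union bound show that
$$N_1=O\Big((HB/\tau)^2\big(m\log(2|\mathcal M|)+\log(1/\delta')\big)\Big)$$
episodes estimate all the expectations for one batch to within $\tau/6$, except with probability $\delta'$.

There are at most $T(m+2)$ batches, including those of step 1. So with probability at least $1-\delta$, every score is estimated to within $\tau/3$ and Lemma 9 holds in every epoch. On this event, $M^*$ always remains in $\mathcal V$, and every passed test has true score at most $\tau$.

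By Lemma 13, an epoch that does not return raises $\sum_s\max_\psi d^P_\psi(s)$ by at least $\epsilon_1/10$. This quantity starts at $H$ and is at most $\kappa$ by (2). The algorithm therefore returns within $T$ epochs.

At that moment, both $\widehat M$ and $M^*$ are consistent and settled. By Lemma 12,
$$\mathrm{gap}(\widehat M)\le44AH^2\epsilon_1+21\tau+\eta\le\epsilon.$$
The number of episodes is at most $T(N_0+(m+1)N_1)$, which has the stated form.

**Part (B).** Part (A) covers $\eta\le\eta_0$. Otherwise $S<\eta S/\eta_0$, so it suffices to give a learner that uses $\mathrm{poly}(\kappa/\epsilon)\,S\log(2S|\mathcal M|/\delta)$ episodes. We combine the known-state method of Kearns and Singh (2002) with minimum-distance selection (Yatracos, 1985). This learner does not use $\eta$.

Let $\Pi_0=\{\pi_{MM'}:M,M'\in\mathcal M\}$, and set
$$T'=\lceil16\kappa/\epsilon\rceil,\qquad\zeta=\frac{\epsilon}{64T'SA},\qquad k=\Big\lceil\frac{C_1H^2}{\epsilon^2}\log\frac{2SAT'|\mathcal M|}{\delta}\Big\rceil,$$
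where $C_1$ is a large absolute constant. Start with $\Psi=\{u\}$. In each of at most $T'$ epochs, run the uniform mixture of $\Psi$ for two batches of $N_2=\lceil2k/\zeta\rceil$ episodes. Call $(s,a)$ *known* if it occurs at least $2\zeta N_2$ times in the first batch.

By Chernoff bounds, with probability at least $1-\delta/2$ the following holds in all epochs. Unknown pairs have occupancy at most $4\zeta$ under the mixture. Known pairs have occupancy at least $\zeta$ and occur at least $k$ times in the second batch.

Estimate each known transition from its first $k$ samples in the second batch. Consider the process stopped at its first unknown pair. For each $\pi\in\Pi_0$, the true value functions for its return and for its stopping probability are determined by the first batch and lie in $[0,1]$. The error of each plug-in estimate is at most $H$ times the largest one-step error on the corresponding function. By Hoeffding's inequality, all these estimates are accurate to $\epsilon/8$ in all epochs, except with probability $\delta/2$.

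If some estimated stopping probability exceeds $\epsilon/4$, add that policy to $\Psi$. Its true occupancy on unknown pairs exceeds $\epsilon/8$. The earlier members of $\Psi$ together have at most $4\zeta T'SA=\epsilon/16$ there. So $\sum_{s,a}\max_\psi d_\psi^P(s,a)$ rises by at least $\epsilon/16$. By (2), this happens fewer than $T'$ times.

Otherwise, all true stopping probabilities are at most $3\epsilon/8$. The estimated stopped returns $\widehat V_\pi$ are then within $\epsilon/2$ of $V_\pi(P)$ on $\Pi_0$. Return the simulator $\widehat M$ minimizing $\max_{\pi\in\Pi_0}|V_\pi(M)-\widehat V_\pi|$. Then
$$|V_\pi(\widehat M)-V_\pi(M^*)|\le2\,\mathrm{OPT}+\epsilon$$
on $\Pi_0$. Since $\Pi_0$ contains $\pi_{\widehat MM^*}$, the same bound holds for all policies. Hence $\mathrm{gap}(\widehat M)\le3\,\mathrm{OPT}+\epsilon$. ∎

### C.3 Proof of Corollary 5

**Part (A).** Set $\eta=x/S$. If $\eta>\eta_0$, use the learner from the proof of Theorem 4(B), which has factor 3. Otherwise run Algorithm 1 with this $\eta$; its episode budget holds on every instance. If $\mathrm{OPT}\le\eta$, the gap is at most $\epsilon$ with probability at least $1-\delta$. If $\mathrm{OPT}>\eta$, the gap is at most $1\le(S/x)\,\mathrm{OPT}$.

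**Part (B).** Take the smallest $\ell\ge6$ with $2^\ell/(8\ell)\ge N$, so that $2^\ell=O(N\log N)$. Set $\eta=C_0\ell^{17}2^\ell/S$, which is at most 1 when $c$ is large enough. Theorem 3 gives an instance with $\mathrm{OPT}\le\eta$ on which the gap is at least $0.3$ with probability at least $3/4$. Therefore $C\ge0.2/\eta=\Omega\big(S/(N\log^{18}N)\big)$. ∎
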